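# An Exact Crash-Tolerant Quorum Barrier with a Constant Number of Messages per Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

A quorum barrier lets the workers of an iterative computation proceed once a fraction q of them have finished the current step. Probabilistic Synchronous Parallel (PSP) estimates this fraction from a small sample. This removes the central server and keeps the cost per worker constant, but the estimate can be wrong.

We show that the errors can be removed at constant cost, even when a constant fraction of the workers crash. For n workers with known identifiers and fixed q, ε > 0, we construct a deterministic barrier in which each worker sends O(1) short messages. No worker passes before qn have finished, whatever the delays, losses and crashes. If message delays obey a known bound, local timers are accurate, and (q+ε)n surviving workers have finished, then all but εn survivors pass within time O(log n), and the rest within time O(n).

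The logarithmic delay is optimal at this cost. Both departures from plain sampling are necessary for deterministic protocols: without timers the cost is Θ(n log n) messages, and a fixed timetable of O(n) messages forces delay (log n)^{1+Ω(1)}. As a consequence, synchronous binary consensus with t ≤ (1−ε)n crashes can be solved deterministically in O(t+1) rounds with O(n) bits in total.

## 1 Introduction

Every synchronous or partly synchronous learning system must decide when enough workers have finished a step. A server can count them, but it handles n messages per step and is a single point of failure. A combining tree spreads the load, but a few crashes near its root block everybody.

Wang, Catterall and Mortier [1] asked how to make this decision in a large, unreliable network in which no node holds the global state. Their problem formulation calls for a majority of the system to be synchronised at each barrier. In their answer, PSP, each worker inspects a small random sample of its peers. A worker whose sample happens to consist of fast peers passes too early, so the guarantee is statistical.

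This leaves a basic question. Is uncertainty the price of a barrier that is both cheap and fault tolerant?

There is good reason to expect so. To be certain, a worker must have heard, directly or indirectly, from qn others. One message can at most double the largest such set of acquaintances, so about log n rounds of merging are needed. If only a few workers take part in one of those rounds, crashing them seems to erase the progress. This suggests a cost of n log n messages.

We prove that this argument is correct for protocols without timers, and that timers defeat it. Our main contributions are the following.

- **An exact barrier at constant cost (Theorem 1).** The *relay barrier* sends O(1) messages per worker and never opens early. In a timely network it releases all but εn survivors within O(log n) time after (q+ε)n survivors have finished. It releases the others within O(n) time. Crashes may be chosen with full knowledge of the protocol and its state.
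- **Lower bounds (Theorems 2 and 3).** The logarithmic delay is optimal. Deterministic barriers that tolerate a constant fraction of crashes cannot achieve these bounds without timers, or with a timetable of messages fixed in advance.
- **Consensus with optimal time and communication (Theorem 4).** With t ≤ (1−ε)n crashes, synchronous binary consensus takes O(t+1) rounds and O(n) bits. The best deterministic result we know achieves linear time and linear communication only for t = O(n/log n) [2].

The main new tool is a way for a line of crash-prone workers to hand on a counter, using a constant number of messages each (Lemma 2).

## 2 Background

Table 1 compares ways of implementing a quorum barrier. Delay is the time until all but a small fraction of the survivors are released.

| Method | Messages per worker | Delay | Can open early | Survives a constant fraction of crashes |
|---|---|---|---|---|
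| Central server | n at the server | O(1) | no | no |
| Combining tree | O(1) | O(log n) | no | no |
| All-to-all | n | O(1) | no | yes |
| One sampled threshold test | O(1) | O(1) | yes | yes |
| Repeated tests on an expander | O(log n) | O(log n) | no | yes |
| Relay barrier | O(1) | O(log n) | no | yes |

*Table 1: Implementations of a quorum barrier.*

**Barrier control.** Waiting for a quorum, instead of for everybody, is the backup-worker method of Chen et al. [3], which uses a server. Tree barriers are classical [4]. The sampled threshold test is proposed in Section 3 of [1].

**Sampled synchronisation.** Guerraoui et al. [5] replace the quorums of Bracha's broadcast [6] by logarithmic samples. Lenzen, Rybicki and Suomela [7] synchronise counters with polylogarithmic samples. Both accept a small probability of error. Naor and Keidar [8] synchronise rounds with expected linear communication, using randomness and cryptography. These three works handle Byzantine faults, which we do not. Our first stage uses Bracha's amplification rule on constant-size samples.

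**Expanders and crashes.** Guarantees for all but a few nodes of a sparse network go back to Dwork, Peleg, Pippenger and Upfal [9]. The closest earlier technique is *local probing* [10, 2], in which nodes repeat a threshold test on an expander for a logarithmic number of rounds. A node that passes every test knows that many nodes took part. Our level rule is a version of this idea. What we add is a way to run it with O(n) messages in total.

**Taking over the work of crashed nodes.** Dwork, Halpern and Waarts [11] and Galil, Mayer and Yung [12] study how one processor can resume the work of another. The latter obtain crash-tolerant agreement with O(n) messages in superlinear time. Our relay recovers lost state by a backward search whose shortcuts resemble path compression.

## 3 System Model

There are n workers with identifiers 1, …, n. Any worker can send to any other, and the receiver knows the sender. A worker *arrives* when it finishes the current iteration, and it *passes* when it declares the barrier open. Its control logic runs whether or not it has arrived. That logic acts instantly on three kinds of event: the worker's arrival, a message, or the expiry of a local timer.

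A worker may *crash*, after which it does nothing. Any subset of the messages it emits at the instant of the crash may be lost. A worker that never crashes is a *survivor*. Messages are never forged or altered.

In a general execution, messages can be delayed arbitrarily or lost, and timers can expire at the wrong time. An execution is *timely* if timers are exact and every message not lost in its sender's crash is delivered within one time unit, unless its receiver has crashed. A message delivered just as a timer expires is processed first. No common clock is assumed.

### 3.1 Problem Formulation

A barrier is *safe for quorum Q* if, in every general execution, nobody passes before at least Q workers have arrived. We fix q, ε > 0 with q+ε ≤ 1. We want safety for quorum qn, and progress in timely executions once (q+ε)n survivors have arrived.

### 3.2 Outline of the Solution

Repeated threshold tests cost log n messages per participant, so we can afford about n/log n participants. A committee of that size could be wiped out. We therefore make each participant a *lane* of Θ(log n) workers, who take one turn each.

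Crashing the current worker of every lane is still cheap. The next worker must then retrieve the lane's state from an earlier one, with only a constant number of messages. If it fails, it records how far its search got, so that a successor can resume it. We show that later searches never repeat the work recorded by a worker who keeps answering. This bounds the total number of wasted turns.

## 4 Protocol Architecture

### 4.1 Samples and Parameters

Set

$$\theta=\frac{\varepsilon}{16},\qquad \rho=\frac{\varepsilon^2}{5000},\qquad \lambda=\frac{\rho\varepsilon}{4},\qquad r=\Big\lceil\frac{16}{\varepsilon}\Big\rceil,\qquad K=\Big\lceil\frac{16r}{\varepsilon}\Big\rceil,\qquad \Delta=2r+4,$$

$$k=\lceil\log_2 n\rceil,\qquad D=\lceil 64k/\varepsilon\rceil,\qquad w=\lfloor n/D\rfloor .$$

We take n large enough that ρn ≥ 1 and D ≤ εn/16.

Samples are neighbourhoods in an expander. We use the following standard fact [13]. For each λ > 0 there is a degree d such that, for every N ≥ 2, one can efficiently construct a d-regular undirected multigraph G_N on N vertices whose nontrivial normalised eigenvalues have absolute value at most λ.

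For a vertex set S, let φ_S(v) be the fraction of the neighbours of v that lie in S, counted with multiplicity. The eigenvalue bound gives Σ_v (φ_S(v) − |S|/N)² ≤ λ²|S|. Hence, for a > 0,

$$\#\{v:\ |\varphi_S(v)-|S|/N|\ge a\}\ \le\ \lambda^2|S|/a^2. \tag{1}$$

In particular, at most λ²N²/|S| vertices have no neighbour in a nonempty set S.

### 4.2 The Relay Primitive

A lane is a sequence of workers at positions 1, 2, …. Each ends its turn by writing a permanent local *record*, which is either a value or a pointer to a smaller position. Once it has a record, a worker replies with it to the next K probes it receives. It ignores all other probes.

> **Algorithm 1: search by the worker at position s**
>
> Set p ← s−1. Repeat at most r times:
>
> 1. If p = 0, take the value 0 and stop.
> 2. Probe position p, and wait two time units for its reply.
> 3. If the reply is a value, take it and stop.
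> 4. If the reply is a pointer p′, set p ← p′. If there is no reply, set p ← p−1.

A worker that takes a value is a *holder*. It may increase the value before recording it. Any other worker records its final p as a pointer.

### 4.3 The Barrier

Throughout the protocol, a worker that receives OPEN passes.

> **Algorithm 2: the relay barrier**
>
> **Stage 1 (wake).** On arrival, send ARRIVED to your neighbours in G_n. *Wake*, at most once, when a fraction at least q+ε/2 of your neighbours have sent ARRIVED, or a fraction at least 2ρ have sent AWAKE. On waking, send AWAKE to your neighbours and start a local clock at 0.
>
> **Stage 2 (certify).** The first wD workers form w lanes of length D. The lanes are the vertices of G_w, and their values are called *levels*. The worker at position s acts at these clock times:
>
> - At sΔ, it starts Algorithm 1.
> - At sΔ+2r, if it holds level ℓ, it reports ℓ to position s of every neighbouring lane.
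> - At sΔ+2r+2, it writes its record. A holder first *raises* its level to ℓ+1 if a fraction at least θ of the neighbouring lanes have reported a level at least ℓ.
>
> A worker that records a level at least 2k passes and sends OPEN to its neighbours in G_n.
>
> **Stage 3 (sweep).** All n workers form one further lane, with separate records and probe counts. Worker s acts at these clock times:
>
> - At (D+s)Δ, it starts Algorithm 1.
> - At (D+s)Δ+2r, if it holds a value v and has passed, it sends OPEN to the workers with identifiers in (v, v+⌈4/ε⌉]. It then adds ⌈4/ε⌉ to its value.
> - At (D+s)Δ+2r+2, it writes its record.

Only awake workers take turns. Level reports that come early are kept until needed.

## 5 Analysis of the Barrier

### Theorem 1: Exact barrier at constant cost

*For all q, ε > 0 with q+ε ≤ 1 there are constants C and n₀ such that, for n ≥ n₀, the relay barrier has the following properties.*

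1. *In every execution, each worker sends at most C messages. They have O(log log n) bits in Stages 1 and 2, and O(log n) bits in Stage 3.*
2. *In every execution, nobody passes before qn workers have arrived.*
3. *In a timely execution in which at least (q+ε)n survivors have arrived by time t₀, all but εn survivors pass by time t₀ + C log n. This does not use Stage 3. With Stage 3, every survivor passes by time t₀ + Cn.*

### Proof

A worker sends at most 4d + 2(r+K) + ⌈4/ε⌉ messages. Levels and pointers are at most D in Stage 2, and values and pointers are O(n) in Stage 3. This proves part 1.

For the other parts we first analyse waking and the relay. We then prove safety, and finally progress.

**Waking.** Say that a worker *starts* if it wakes and does not crash at that instant. Only workers that start can take a turn.

**Lemma 1.**

*(a) In every execution, while fewer than qn workers have arrived, fewer than ρn have woken.*

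*(b) Under the hypotheses of part 3, there are a time t\* ≤ t₀+1 and a set of at most 4ρn workers, called strays, with the following properties. Every non-stray survivor starts. Every non-stray that starts does so during [t\*, t\*+1].*

*Proof.* (a) Order the events linearly. Suppose that the set S of workers that have woken reaches size ⌊ρn⌋ while fewer than qn have arrived. By (1), at most 4λ²n/ε² ≤ ρn/4 workers can have woken through ARRIVED messages. Every other member of S has φ_S ≥ 2ρ, and by (1) there are at most λ²|S|/ρ² ≤ ρn/16 such workers. So |S| < ρn/2 ≤ ⌊ρn⌋, a contradiction.

(b) Apply (1) to the survivors that have arrived by t₀. All but 4λ²n/ε² ≤ ρn survivors start by t₀+1. There are at least εn survivors, so at least ⌈3ρn⌉ workers start by then.

Let S consist of the first ⌈3ρn⌉ ≤ 4ρn workers to start, and let t\* be the time at which the last of them does. Call a worker a stray if it starts before t\* or has φ_S < 2ρ. There are fewer than 3ρn of the first kind, and at most λ²|S|/ρ² ≤ ρn of the second. By t\*+1, every other worker has either crashed or received enough AWAKE messages to wake. ∎

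**The relay.** The next lemma makes no assumption about the number of crashes.

**Lemma 2.** *Consider a lane of length N. Let Γ be a set of its workers, each of which writes a record. Suppose that any worker that probes a member of Γ, and lives to the end of its wait, has the reply by then.*

*(a) At most N/r members of Γ are not holders.*

*(b) If u ∈ Γ is a holder, then every holder at a later position takes a value at least as large as the one recorded by u.*

*Proof.* Identify workers with their positions. A recorded pointer is smaller than the position that records it. So the search variable p strictly decreases after every probe that does not yield a value.

(a) Suppose that u ∈ Γ records the pointer p_u. Then u has probed r distinct positions, all in the open interval I_u = (p_u, u).

We claim that the search variable of a worker s > u never lies in I_u. Use induction on s. Initially p = s−1 ≥ u, and there are three kinds of move.

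- From p > u, the search moves either to p−1 ≥ u or to the pointer recorded at position p. That pointer is the final search variable of a worker strictly between u and s, so it lies outside I_u by induction.
- From p = u, the search moves to p_u, because u replies.
- From p ≤ p_u, the search can only move further down.

This proves the claim. No later worker therefore probes a position that u probed. So the non-holders in Γ probe pairwise disjoint sets of r positions, and there are at most N/r of them.

(b) Let v be the value recorded by u. We show by induction on s > u that the search variable of s stays at least u, and that any value taken by s is at least v.

Initially p ≥ u ≥ 1. At p = u the search receives v and stops. At p > u there are three possibilities:

- It receives no reply and moves to p−1 ≥ u.
- It receives a pointer, which is at least u by induction.
- It receives a value. This is at least v by induction, since holders never decrease the value they take. ∎

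**Safety.** Consider a prefix of an execution in which fewer than qn workers have arrived. For ℓ ≥ 1, let Z_ℓ be the set of lanes of Stage 2 in which somebody has recorded a level at least ℓ.

Levels are inherited only within a lane, and each worker adds at most one. A lane in Z_k thus contains at least k workers that have woken. Since D ≤ 65k/ε, we have w ≥ n/(2D) ≥ εn/(130k). Lemma 1(a) now gives

$$|Z_k|\le \frac{\rho n}{k}\le \frac{130\rho}{\varepsilon}\,w\le\frac{\theta w}{2}.$$

Let ℓ ≥ k, and take a lane in Z_{ℓ+1}. The first of its workers to record a level at least ℓ+1 took level ℓ and raised it. Each report that justified the raise carried a level at least ℓ, which had been recorded earlier in the reporting lane. So our lane has φ_{Z_ℓ} ≥ θ. As |Z_ℓ| ≤ |Z_k| ≤ θw/2, inequality (1) yields

$$|Z_{\ell+1}|\le \frac{4\lambda^2}{\theta^2}|Z_\ell|\le\frac{|Z_\ell|}{2}.$$

Hence |Z_{2k}| < w2^{−k} ≤ 1, and nobody has recorded level 2k or more. OPEN is sent only by workers that have already passed, so nobody has passed. This proves part 2.

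**Reliable workers.** From now on assume the hypotheses of part 3. For each of Stages 2 and 3, call a worker *reliable* if:

- it is a non-stray survivor and belongs to a lane of that stage;
- no stray probes it in that stage;
- it receives at most K probes in that stage.

A reliable worker at position u of Stage 2 writes its record by real time

$$t^*+1+u\Delta+2r+2<t^*+(u+1)\Delta .$$

Anyone who probes it is a non-stray at a later position, and so probes after the record is written. The reply returns within two time units. Thus Lemma 2 applies to the reliable workers of each lane. The same argument, shifted by DΔ, covers Stage 3.

We count the survivors that fail to be reliable holders in a given stage. Each of the following four numbers is at most εn/16.

- At most 4ρ(r+1)n workers are strays or are probed by a stray.
- At most rn/K workers receive more than K probes.
- Fewer than D workers are outside the lanes.
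- At most n/r reliable workers are not holders, by Lemma 2(a).

Since there are at least εn survivors,

$$\text{each of Stages 2 and 3 has at least }\varepsilon n/2\text{ reliable holders.} \tag{2}$$

**Progress in Stage 2.** Let A_s be the set of lanes whose worker at position s is a reliable holder. These workers send their reports by real time t\*+1+sΔ+2r. They examine the reports they have received no earlier than t\*+sΔ+2r+2. So all reports between them are delivered in time.

Suppose that |A_s| ≥ εw/4. Choose a median of the levels taken by these workers. Let U ⊆ A_s be the lanes at or above the median, and B ⊆ A_s those at or below it. Both sets have at least |A_s|/2 members, so |U|/w ≥ 2θ.

By (1), at most λ²|U|/θ² ≤ |A_s|/4 lanes have φ_U < θ. In every other lane of B, the holder raises its level. So at least |A_s|/4 reliable holders at position s raise their levels.

The positions with |A_s| < εw/4 account for at most εn/4 reliable holders. By (2), reliable holders therefore make at least εn/16 raises in total.

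Within a lane, these raises end at distinct levels, by Lemma 2(b). So at most 2kw ≤ εn/32 of them end below level 2k. It follows that at least εn/32 survivors record a level at least 2k and send OPEN.

At most 32λ²n/ε ≤ ρn workers have no neighbour among these survivors. Every other survivor passes by time t\*+(D+1)Δ ≤ t₀ + O(log n).

**Progress in Stage 3.** Whenever a value v is recorded in this stage, every worker with identifier at most min(v, n) has been sent an OPEN message that was not lost in its sender's crash. This follows by induction on the position, because a worker writes its record two time units after sending.

By (2) and the previous paragraph on Stage 2, at least εn/2 − ρn ≥ εn/4 reliable holders of Stage 3 have passed before they are due to send. Each adds ⌈4/ε⌉ to its value. By Lemma 2(b), the last of them records a value at least n. So every survivor receives OPEN by time t\*+(D+n+1)Δ ≤ t₀ + O(n). This proves part 3. ∎

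## 6 Analysis of Lower Bounds

The protocols in this section are deterministic and may use messages of any size. A randomised protocol whose guarantees hold for every outcome of its coins is covered by fixing the coins.

We follow the classical method of tracking the growth of knowledge, as in Jayanti's lower bound for the wake-up problem [14]. The *knowledge* of a worker is a set of identifiers, initially only its own. Each message is tagged with its sender's current knowledge, which the receiver adds to its own.

**Lemma 3.** *If a barrier is safe for quorum Q, then a worker that passes knows at least Q identifiers.*

*Proof.* Keep only the events in the causal past of the passing event. Lose every message whose delivery was removed, and crash each worker after its last retained event. The result is a general execution in which the same worker passes. Only workers that it knows have any events, so only they have arrived. ∎

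### Theorem 2: Barriers without timers

*(a) Suppose that a protocol uses no timers and is safe for quorum Q ≥ 2. Suppose also that somebody passes in every timely execution in which all workers arrive at time 0 and at most f crash. Then some timely execution without crashes contains at least (f+1)⌊log₂ Q⌋ messages.*

*(b) For fixed q and ε, there is a protocol without timers that sends O(log n) messages per worker, is safe for quorum qn, and gives the O(log n) progress guarantee of Theorem 1 for all but εn survivors.*

When q+ε < 1, the cost of these guarantees without timers is therefore Θ(n log n) messages.

### Proof

(a) Let everybody arrive at time 0. Deliver messages one at a time, the i-th at time 1−2^{−i}, in phases j = 1, …, ⌊log₂ Q⌋.

In phase j, keep delivering pending messages for as long as some pending message has both a tag and a receiver with fewer than 2^j identifiers. Deliver only such messages. If a phase does not end, we can stop it after enough deliveries to prove the claim. So assume that all phases end.

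At the start of phase j, everybody knows fewer than 2^j identifiers. This holds for j = 1, and is preserved because each delivery in phase j merges two sets of size less than 2^j.

Let F_j be the set of workers whose knowledge reaches size 2^j or more during phase j. Each does so at its last delivery of the phase. The messages that it sends on that delivery remain pending. Every other pending message is addressed to F_j.

Suppose that |F_j| ≤ f. Modify the execution by crashing each member of F_j just before that last delivery. All other deliveries are unchanged. At the end of the phase, no message is pending for a live worker. There are no timers, so nothing more ever happens.

This execution is timely, and nobody in it knows 2^j ≤ Q identifiers. By Lemma 3 nobody passes, contrary to the hypothesis.

Hence every phase contains at least f+1 deliveries. To complete the crash-free execution, deliver all pending messages at time 1 and continue with unit delays.

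(b) Run Stage 1, and regard AWAKE as an announcement of level 0. For 0 ≤ ℓ < k, a worker announces level ℓ+1 to its neighbours in G_n once a fraction θ of them have announced level ℓ. It passes when it announces level k.

If fewer than qn workers have arrived, then fewer than ρn ≤ θn/2 announce level 0, by Lemma 1(a). By (1), the number at least halves at each level, so nobody announces level k.

For progress, all but ρn survivors announce level 0 by t₀+1, as in the proof of Lemma 1(b). Whenever all but ρn survivors have announced level ℓ, they form a set of density at least 2θ. Within one more time unit, all but λ²n/θ² ≤ ρn survivors announce level ℓ+1. ∎

### Theorem 3: Delay

*Fix q, β > 0, and consider a barrier that is safe for quorum qn. Let all workers arrive at time 0, and let every message take exactly one time unit.*

*(a) If each worker sends at most β messages and Ω(n) workers pass by time T, then T = Ω(log n).*

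*(b) Fix 0 < α < 1, and consider the executions in which at most αn workers crash at the outset. Suppose that all their messages belong to one timetable of at most βn triples (sender, receiver, integer sending time). If somebody passes by time T in each of them, then T = Ω((log n)^{1+γ}) for some γ = γ(α, β) > 0.*

### Proof

(a) At time T, each identifier is known to at most (β+1)^T workers. Counting pairs of a worker and an identifier that it knows, Lemma 3 gives n(β+1)^T ≥ Ω(n)·qn.

(b) We use Valiant's depth-reduction argument [15]. Discard the triples with time greater than T. Put

$$b=\lceil 4\beta/\alpha\rceil,\qquad \gamma=\frac{\alpha}{2b^2},\qquad m=\lceil\log_2(T+1)\rceil .$$

Crash every worker that occurs in more than b triples. There are at most αn/2 of them.

For each remaining worker, consider every pair of an incoming triple with time t and an outgoing triple with time t′ > t. The *scale* of the pair is the most significant of the m bits at which t and t′ differ. There are at most b²n pairs. So the ⌊γm⌋ least frequent scales account for at most αn/2 pairs. Crash the workers that own those pairs as well.

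Now follow any causal chain of messages among the survivors, and delete the chosen bits from their sending times. The resulting numbers still increase strictly, because the leading bit at which two consecutive times differ is never deleted. So the chain has at most

$$h=2^{\,m-\lfloor\gamma m\rfloor}\le 2(2T+2)^{1-\gamma}$$

messages. Each survivor occurs in at most b triples, so it knows at most (b+1)^h identifiers. Lemma 3 gives h = Ω(log n), and the claim follows because 1/(1−γ) ≥ 1+γ. ∎

## 7 Application to Consensus

In binary consensus, each worker has an input bit. All survivors must decide the same bit, and it must be somebody's input. We use the standard model of synchronous rounds with at most t crashes. Deterministic protocols need t+1 rounds when t ≤ n−2 [16], and Ω(n) messages [17].

### Theorem 4: Consensus in linear time with linearly many bits

*Fix 0 < ε ≤ 1/2. For all n and t ≤ (1−ε)n, there is a deterministic synchronous binary consensus protocol that tolerates t crashes, takes O(t+1) rounds, and sends O(n) one-bit messages in total.*

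### Proof

The plan of flooding, certifying and then asking follows [2]. We may assume that n exceeds the constant n₀ of Theorem 1 for the parameters (ε/4, ε/4), since otherwise any standard protocol will do. Let the first m = min(n, max(2t, n₀)) workers form a committee. At least εm of them survive, and m = O(t+1).

**Flooding.** Use the barrier's graph G_m, for which λ ≤ ε/4. A member that holds 1 sends it once to its neighbours, who adopt it. Every round of activity has a new sender, so the flood ends within m rounds.

Among the members then alive, no edge joins a holder of 0 to a holder of 1. The larger class, say with bit v, has at least εm/2 members. By (1), the other class has at most 2λ²m/ε ≤ εm/8. The bit v is somebody's input.

**Certifying.** Run Stages 1 and 2 of two barriers on the committee, one for each bit, with quorum fraction ε/4 and slack ε/4. Each live member arrives at once at the barrier of its own bit, and runs the control logic of both. A member that passes a barrier decides the corresponding bit.

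The barrier for 1−v never opens, because fewer than εm/4 members arrive at it. At least 7εm/8 survivors arrive at the barrier for v. By Theorem 1, a set S of at least εm/2 survivors decides v within O(log m) time units. We stop both barriers at that deadline.

With unit delays, all events occur at integer times, and only O(log m) different messages are possible. Simulate each time unit by one round for each possible message, and send a message as a single bit in its own round. This takes O(log² m) = O(m) rounds and O(m) bits.

**Asking.** Give each of the n workers a fixed list of committee members. An undecided worker asks them in order, allowing two rounds for each, until one replies with the decision.

To choose the lists, draw their entries independently and uniformly. For a fixed set S of at least εm/2 members, each entry lies in S with probability at least ε/2. Read each list up to its first entry in S. More than ⌈32n/ε⌉ entries are read only if that many independent trials contain fewer than n successes. Their expected number is at least 16n, so by the Chernoff bound this has probability at most e^{−2n}.

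There are at most 2^n sets S, so one choice of lists works for all of them. Fix that choice and delete repeated entries from each list. The stage then uses O(n) one-bit messages and at most 2m rounds. ∎

These lists are the only non-explicit objects in the paper.

## 8 Discussion

### 8.1 Relay vs. PSP

The relay barrier retains the local test of PSP: a holder advances when enough of a constant-size sample has reached its level. Certainty comes from chaining logarithmically many such tests, and the relay assigns each test to a different worker.

A learning system can run one instance per iteration, with messages tagged by the iteration number. Staleness s is obtained by starting iteration j+1 after passing barrier j−s.

The guarantees hold separately for each instance. A newcomer can therefore take over a vacant identifier for later instances, and total churn over a run can be unbounded. For the O(log n) guarantee, a worker counts as a survivor if it stays up until that deadline, since later crashes cannot affect earlier events.

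### 8.2 Relay vs. Combining Trees

For all but εn survivors, the relay barrier matches the message cost and delay of a combining tree up to constant factors. The remaining survivors are guaranteed only linear delay. We do not know whether all survivors can be released in O(log n) time at constant cost per worker.

Our constants are large and have not been optimised, and we report no experiments. The results are asymptotic.

### 8.3 Crashes vs. Byzantine Faults

Without signatures, Theorem 1 cannot extend to workers that lie. The reason is the isolation argument of Dolev and Reischuk [18]. In a crash-free run with at most Cn messages, some worker hears directly from at most C others. If those few replay their messages, it passes although nobody else has arrived.

## 9 Conclusion

Sampling was introduced into barrier control to exchange certainty for scalability. Under crash faults, and with a constant slack in the quorum, that exchange is unnecessary. A constant number of messages per worker gives a barrier that never opens early and, in a timely network, releases almost all survivors in optimal logarithmic time. For deterministic protocols, timers and adaptive probing are both needed to reach these bounds. The same construction gives deterministic consensus with asymptotically optimal time and bit complexity whenever a constant fraction of the workers survive.
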